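\documentclass[11pt,letterpaper]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\FB}{\mathsf{FB}}
\newcommand{\RandOff}{\mathsf{RandOff}}
\newcommand{\SellerP}{\mathsf{SellerP}}
\newcommand{\BuyerP}{\mathsf{BuyerP}}
\newcommand{\SProfit}{\mathsf{SProfit}}
\newcommand{\BProfit}{\mathsf{BProfit}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}[section]

\title{Approximating First-Best Gains-from-Trade by Halving Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider bilateral trade in which the buyer's value and the seller's cost are independent and have finite means. Fei proved that the random-offerer mechanism obtains at least a $1/3.15$ fraction of the first-best gains-from-trade, and Hartline and Wang gave a simpler, geometric proof. We give a proof that is simpler still and yields the larger fraction $1/(4\ln 2)>1/2.78$. It consists of one algebraic identity and one integral estimate, applied once to each agent. There is no parameter to optimize and no reduction to smooth distributions. The best known fraction, $1/e$, is due to Bei, Wu and Zhou and is slightly larger than ours.
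\end{abstract}

\section{Introduction}

When a buyer and a seller both hold private information, some profitable trades between them are lost. This paper gives a short proof that the loss is limited if a coin toss decides which of the two names the price.

\subsection{Model}

A seller owns one item, which a buyer may purchase. The buyer's value $v\sim F$ and the seller's cost $c\sim G$ are independent real random variables with finite first moments. Each agent knows both distributions but sees only their own draw. A trade creates surplus $v-c$, and the \textit{gains-from-trade} of a mechanism is the expected surplus it creates. The benchmark is the \textit{first-best} gains-from-trade
$$\FB:=\E\left[\max\{v-c,0\}\right].$$
By the theorem of \citet{MS83}, Bayesian incentive compatible, individually rational and weakly budget balanced mechanisms cannot in general attain it. We compare it with the following mechanisms.

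\begin{itemize}
\item Seller pricing. The seller offers a price $p_c$ maximizing $(p-c)\Pr[v\geq p]$, and the buyer accepts if $v\geq p_c$. The gains-from-trade is
$$\SellerP:=\E\left[(v-c)\cdot\mathbf{1}\{v\geq p_c\}\right].$$
\item Buyer pricing. The buyer offers a price $p_v$ maximizing $(v-p)\Pr[c\leq p]$, and the seller accepts if $c\leq p_v$. The gains-from-trade is
$$\BuyerP:=\E\left[(v-c)\cdot\mathbf{1}\{c\leq p_v\}\right].$$
\item Random offerer. Each of the two mechanisms above is run with probability $1/2$. The gains-from-trade is
$$\RandOff:=\tfrac12\left(\SellerP+\BuyerP\right).$$
\end{itemize}
Optimal prices exist because the means are finite.\footnote{The seller's objective is nonpositive for $p\leq c$. On $[c,\infty)$ it is nonnegative, upper semicontinuous, and tends to $0$ as $p\to\infty$. The buyer's case is the mirror image.} Ties among them may be broken in any measurable way.

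\subsection{Our Results}

The underlying question is the following.

\begin{problem}
For which constants $\alpha$ does $\FB\leq\alpha\cdot\RandOff$ hold for all $F$ and $G$?
\end{problem}

\citet{DMSW22} were the first to find such a constant, namely $8.23$. The main theorem of \citet{Fei22} lowers it to $3.15$. \citet{HW25} gave a geometric proof of the constant $4$ and refined it into a proof of Fei's theorem, the simplest we know of. Later, \citet{Jo26} obtained $\pi$ by a Lagrangian analysis, and \citet{BWZ26} obtained $e\approx 2.718$ by randomly contracting the region of efficient trade in quantile space.

We prove Fei's theorem, with a better constant, in a few lines.

\begin{theorem}\label{thm:main}
If $v$ and $c$ are independent and have finite first moments, then
$$\FB\leq 4\ln 2\cdot\RandOff.$$
In particular, since $4\ln 2<2.78$, we have $\FB\leq 3.15\cdot\RandOff$.
\end{theorem}

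The constant does not improve on $e$; the contribution is the proof. We write the surplus of a pair of agents in terms of the surpluses obtained by halving the buyer's quantile, the seller's quantile, or both. After integration, all that remains are ranges of quantiles of the form $(r/2,r)$. The surplus on such a range is at most $\ln 2$ times the profit from an optimal offer. The proof, in Section~\ref{sec:proof}, uses no earlier result on bilateral trade. Remark~\ref{rem:credit} identifies the ideas it borrows.

\subsection{More Related Work}

The best value of $\alpha$ is not known. \citet{BDK21} showed that it exceeds $2$, and the instances of \citet{SC26} have $\RandOff/\FB<0.437$.

The \textit{second-best} is the largest gains-from-trade achievable under the three constraints of Myerson and Satterthwaite. \citet{BCWZ17} proved that $\RandOff$ is at least half of the second-best, and \citet{LQRW26} proved that the second-best is at least half of $\FB$. Together these give only $\alpha=4$. \citet{Fei22} also has a separate theorem on seller pricing under a monotone hazard rate assumption, which we do not revisit.

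\section{Bounding the Approximation Ratio}\label{sec:proof}

\subsection{Notational Preparations}

\begin{enumerate}
\item
Using quantile functions, write $v=V(x)$ and $c=C(y)$, where $x,y$ are independent and uniform on $(0,1)$, $V$ is non-increasing and $C$ is non-decreasing. This is possible for all $F$ and $G$, including those with atoms. Put
$$w(x,y):=V(x)-C(y),\qquad R:=\{(x,y)\in(0,1)^2: w(x,y)>0\}.$$
Then $\FB=\iint_R w$. Since $V$ and $C$ are integrable, all integrals below converge absolutely.

\item
Denote the optimal expected profits of the seller at quantile $y$ and of the buyer at quantile $x$ by
$$S(y):=\max_p\,(p-C(y))\Pr[v\geq p],\qquad B(x):=\max_p\,(V(x)-p)\Pr[c\leq p].$$
Both are nonnegative. Let $\SProfit:=\int_0^1S$ and $\BProfit:=\int_0^1B$. The offerer's profit from an accepted offer is at most $v-c$, so $\SProfit\leq\SellerP$ and $\BProfit\leq\BuyerP$.

\item
The buyer accepts the price $V(x)$ with probability at least $x$, and the seller accepts the price $C(y)$ with probability at least $y$. Hence, for all $x,y\in(0,1)$,
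\begin{equation}\label{eq:price}
w(x,y)\leq\frac{S(y)}{x}\qquad\text{and}\qquad w(x,y)\leq\frac{B(x)}{y}.
\end{equation}
(Both are trivial when $w(x,y)<0$.)
\end{enumerate}

\subsection{Proof of Main Theorem}

Since $w$ is a function of $x$ minus a function of $y$, we have $w(x,y)+w(\frac x2,\frac y2)=w(x,\frac y2)+w(\frac x2,y)$. Equivalently,
\begin{equation}\label{eq:split}
w(x,y)=\underbrace{w\!\left(x,\tfrac y2\right)-\tfrac12\,w\!\left(\tfrac x2,\tfrac y2\right)}_{=:\,w_S(x,y)}\;+\;\underbrace{w\!\left(\tfrac x2,y\right)-\tfrac12\,w\!\left(\tfrac x2,\tfrac y2\right)}_{=:\,w_B(x,y)}.
\end{equation}
We charge the first part to the seller and the second to the buyer.

\begin{lemma}\label{lemma:halving}
$\iint_R w_S\leq 2\ln 2\cdot\SProfit$ and $\iint_R w_B\leq 2\ln 2\cdot\BProfit$.
\end{lemma}

\begin{proof}
Fix $y$. As $V$ is non-increasing, the set $\{x:(x,y)\in R\}$ is either empty or an interval with endpoints $0$ and some $r>0$. In the latter case, substituting $x$ for $x/2$ in the second term of $w_S$ and then using \eqref{eq:price} gives
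$$\int_0^r w_S(x,y)\d x=\int_{r/2}^{r}w\!\left(x,\tfrac y2\right)\d x\leq S\!\left(\tfrac y2\right)\int_{r/2}^{r}\frac{\d x}{x}=\ln 2\cdot S\!\left(\tfrac y2\right).$$
Integrating over $y$ and using $S\geq0$, we get
$$\iint_R w_S\leq\ln 2\int_0^1S\!\left(\tfrac y2\right)\d y=2\ln 2\int_0^{1/2}S(y)\d y\leq 2\ln 2\cdot\SProfit.$$
The second inequality is the same computation with $x$ and $y$ exchanged and $B$ in place of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:split} and Lemma~\ref{lemma:halving},
\[\FB=\iint_R w_S+\iint_R w_B\leq 2\ln 2\cdot(\SProfit+\BProfit)\leq 4\ln 2\cdot\RandOff.\qedhere\]
\end{proof}

\begin{remark}\label{rem:credit}
Rescaling a quantile by a constant factor, and working with profits in place of gains-from-trade, both go back to \citet{DMSW22}. Integrating \eqref{eq:price} to obtain a logarithm is the idea of Lemma~2.3 in \citet{Fei22}. The change of variables corresponds to the area computation of \citet{HW25}, whose $4$-approximation also halves a quantile, though only one agent's.

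Our starting point was the idea of contracting $R$ in \emph{both} coordinates, which comes from \citet{BWZ26}; they in turn credit such contractions to \citet{BLWZ26}. They use the contraction $(x,y)\mapsto(e^{-h}x,e^{-(1-h)}y)$ with $h$ uniform on $(0,1)$. They then choose the offerer with a probability depending on $h$, and evaluate the expected profit by an integral identity. This gives the better constant $e$, and it extends to matching markets. The step that is new here, to our knowledge, is \eqref{eq:split}, which replaces that averaging with three fixed halvings.
\end{remark}

\begin{remark}
The proofs of \citet{Fei22} and \citet{HW25} analyze the two agents by different arguments. One agent is given an explicit pricing strategy that rescales quantiles by a parameter $\lambda$, and the other agent's profit covers what that strategy misses. Up to exchanging the agents, the result is
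$$(1-\lambda)\cdot\FB\leq\BProfit+\ln\frac1\lambda\cdot\SProfit.$$
This inequality is averaged with its mirror image, and $(1+\ln\frac1\lambda)/(1-\lambda)$ is then minimized numerically. The tuning matters: $\lambda=1/2$ gives about $3.39$, and $\lambda=1/e$ gives about $3.16$. With \eqref{eq:split}, a single estimate serves both agents. The explicit strategy, the averaging of two unbalanced bounds, and the parameter all disappear.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Babaioff et~al.(2021)]{BDK21}
Moshe Babaioff, Shahar Dobzinski, and Ron Kupfer.
\newblock A note on the gains from trade of the random-offerer mechanism.
\newblock arXiv:2111.07790, 2021.

\bibitem[Bei et~al.(2026a)]{BLWZ26}
Xiaohui Bei, Bo Li, Wenhao Wu, and Shengwei Zhou.
\newblock Second-best gains from trade in matching markets.
\newblock arXiv:2609.18724, 2026.

\bibitem[Bei et~al.(2026b)]{BWZ26}
Xiaohui Bei, Wenhao Wu, and Shengwei Zhou.
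\newblock The power of simple mechanisms: A tight $e$-approximation for gains from trade in matching markets.
\newblock arXiv:2609.37997, 2026.

\bibitem[Brustle et~al.(2017)]{BCWZ17}
Johannes Brustle, Yang Cai, Fa Wu, and Mingfei Zhao.
\newblock Approximating gains from trade in two-sided markets via simple mechanisms.
\newblock In \emph{EC}, 2017. arXiv:1706.04637.

\bibitem[Deng et~al.(2022)]{DMSW22}
Yuan Deng, Jieming Mao, Balasubramanian Sivan, and Kangning Wang.
\newblock Approximately efficient bilateral trade.
\newblock In \emph{STOC}, pages 718--721, 2022.

\bibitem[Fei(2022)]{Fei22}
Yumou Fei.
\newblock Improved approximation to first-best gains-from-trade.
\newblock In \emph{WINE}, pages 204--218, 2022. arXiv:2205.00140.

\bibitem[Hartline and Wang(2025)]{HW25}
Jason Hartline and Kangning Wang.
\newblock A geometric analysis of gains from trade.
\newblock arXiv:2508.06469, 2025.

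\bibitem[Jo(2026)]{Jo26}
Sunghyeon Jo.
\newblock Tighter bounds for the random-offerer mechanism in bilateral trade.
\newblock arXiv:2607.13959, 2026.

\bibitem[Liu et~al.(2026)]{LQRW26}
Zhengyang Liu, Ying Qin, Zeyu Ren, and Zihe Wang.
\newblock Second-best bilateral trade is $1/2$ efficient.
\newblock arXiv:2606.03849, 2026.

\bibitem[Myerson and Satterthwaite(1983)]{MS83}
Roger B. Myerson and Mark A. Satterthwaite.
\newblock Efficient mechanisms for bilateral trading.
\newblock \emph{Journal of Economic Theory}, 29(2):265--281, 1983.

\bibitem[Shang and Chen(2026)]{SC26}
Heyang Shang and Jing Chen.
\newblock An improved upper bound for the random-offerer mechanism in bilateral trade via recursive hard instances.
\newblock arXiv:2610.06547, 2026.

\end{thebibliography}

\end{document}
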